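\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{Distributed Proximal Primal-Dual Iterates Need Cube-Summable Stepsizes for Linear Programs over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the distributed proximal primal-dual (DPPD) algorithm of Li, Feng and Xie, whose iterates were claimed to converge over time-varying networks for every nonincreasing, vanishing and non-summable stepsize $\alpha_k$. It is shown that if $\sum\alpha_k^3=\infty$, then one sequence of weight matrices prevents convergence on every nondegenerate linear program over a box with an active coupled constraint, for almost every split of its data among the agents and from every initial state. The extragradient and fully implicit variants fail in the same way. The exponent three is sharp. Consider programs with an interior solution at which all coupled constraints are active, and networks with self-weights at least $1/2$. Then DPPD converges on each network, for almost all data and from every starting time and state, if and only if $\sum\alpha_k^2=\infty$ and $\sum\alpha_k^3<\infty$. In this setting, for $\alpha_k=\lambda/\sqrt{k+1}$ with $\lambda$ large, the error on the worst network has order $k^{-1/4}(\log k)^{1/2+o(1)}$. A two-agent example illustrates the results.
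\end{abstract}

\section{Introduction}

Many tasks in resource allocation, power systems and wireless networks require a group of agents to minimize a sum of private costs under constraints to which all of them contribute. Over time-varying graphs, such problems are usually treated by combining Lagrangian duality with the consensus scheme of \cite{NO}. The resulting algorithms fall roughly into two groups. Those in the first group keep additional variables, such as running averages \cite{MC,FMGP} or estimates of network-wide quantities \cite{CNS}. In the second group, each agent keeps one primal-dual pair, averages it with those of its neighbors, and takes a local step \cite{ZM,LFX}.

Proximal local steps were used for consensus problems in \cite{MFGP}, and Li, Feng and Xie \cite{LFX} brought them to coupled inequality constraints with the distributed proximal primal-dual (DPPD) algorithm. Theorem 1 of \cite{LFX} has two parts. One is an $O(1/\sqrt{k})$ bound for the running average of the Lagrangian, which is not in question here. The other asserts that the iterates themselves reach a saddle point for every nonincreasing stepsize with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. As in \cite{LQX,WR} for problems without coupled constraints, the absence of a square-summability requirement is one of its stated advantages.

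The proof of the latter assertion uses the claim that $L(x,\mu^*)-L(x^*,\mu)$ vanishes only at saddle points of the Lagrangian $L$. For a linear program, this difference can vanish identically. Indeed, with one agent DPPD is the Arrow--Hurwicz method, which is known to cycle on bilinear problems when the stepsize is constant \cite{HXY,BGP,Nan26}. That defect has standard remedies. One may take an extragradient step \cite{Kor}, or a proximal step in both variables jointly, for which $\sum\alpha_k^2=\infty$ suffices with one agent \cite{BL}. Random gradient noise is known to spoil the extragradient remedy \cite{HIMM}, but the setting of \cite{LFX} has no noise. One might therefore hope to recover the assertion for generic data, or after changing the local step.

This paper shows that neither repair works, and identifies the stepsize condition that is missing. Its contributions are the following.
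\begin{enumerate}
\item If $\sum\alpha_k^3=\infty$, a single network prevents convergence on every nondegenerate linear program over a box with an active coupled constraint, for almost every split of the data and every initial state. The network switches between any two prescribed connected weight matrices. The result covers DPPD and its explicit, implicit and extragradient variants.
\item For programs with an interior solution and all coupled constraints active, and for self-weights at least $1/2$, the conditions $\sum\alpha_k^2=\infty$ and $\sum\alpha_k^3<\infty$ are necessary and sufficient for DPPD to converge on each network, for almost all data and from every starting time and state. Both classical conditions, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, thus move up by one power.
\item For stepsizes proportional to $1/\sqrt{k}$, as used in \cite{LFX}, a single network forces an error of order at least $k^{-1/4}\sqrt{\log k}$ infinitely often on the problems in 1). In the setting of 2), with a large enough stepsize constant, this is attained up to a factor $(\log k)^{\epsilon}$.
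\end{enumerate}
To our knowledge, neither the cubic threshold nor these bounds have appeared before.

Section II collects the tools and states the problem. Section III presents the lower and upper bounds, Section IV works out an example, and Section V concludes. The main proofs are in the Appendix.

{\em Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $P_Z$ is the projection onto $Z$, and $[\cdot]_+$ is the componentwise positive part. Let $\one\in\R^N$ be the vector of ones, $J=\one\one^\top/N$, and $\ii=\sqrt{-1}$. The conjugate transpose of $\ell$ is $\ell^H$. For a stacked vector $y=col(y_1,\ldots,y_N)$, the average of its blocks is $\bar y$ or $\avg(y)$, and $y^j\in\R^N$ lists the $j$-th coordinates of its blocks. A bar also denotes the average of matrices $B_i$ or $M_i$. An $N\times N$ matrix $A$ acts on stacked vectors as $A\otimes I$.

\section{Preliminaries and Problem Statement}

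\subsection{Stepsizes and Fourier Integrals}

As in \cite{LFX}, all stepsizes satisfy
\begin{align}
\alpha_k\ge\alpha_{k+1}>0,\qquad \alpha_k\to0,\qquad t_k:=\sum_{l=0}^{k-1}\alpha_l\to\infty. \label{step}
\end{align}
Carleson's theorem \cite{Car}, in its form for Fourier integrals \cite{LT}, states that if $g\in L^2(0,\infty)$, then $\lim_{T\to\infty}\int_0^Tg(t)e^{\ii\sigma t}dt$ exists for almost every $\sigma\in\R$. It has the following consequence for a real sequence $g_k$:
\begin{align}
\sum_k\alpha_k^3<\infty,\quad\sum_k\alpha_kg_k^2<\infty
\quad\Longrightarrow\quad
\sum_k\alpha_kg_ke^{\pm\ii\sigma t_{k+1}}\ \text{converges for almost every }\sigma. \label{carl}
\end{align}
To see this, put $g=g_k$ on $[t_k,t_{k+1})$. The $k$-th term differs from the integral over that interval by at most $|\sigma|\alpha_k^2|g_k|$, which is summable by the Cauchy--Schwarz inequality.

\subsection{Problem Statement}

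A network of $N\ge2$ agents is to solve the linear case of the problem in \cite{LFX},
\begin{align}
\min_{x\in X_0}\ \sum_{i=1}^Nc_i^\top x\qquad\text{s.t.}\qquad\sum_{i=1}^N(B_ix-b_i)\le0, \label{lp}
\end{align}
where $X_0\subset\R^n$ is a compact box with nonempty interior and $B_i\in\R^{m\times n}$. Agent $i$ knows $(c_i,B_i,b_i)$. We call the averages $(\bar c,\bar B,\bar b)$ the {\em program}, and local data with these averages a {\em split} of it. The splits of a program form an affine space, and ``almost every split'' refers to Lebesgue measure on it.

Let $L_i(x,\mu)=c_i^\top x+\mu^\top(B_ix-b_i)$ and $L=\sum_iL_i$. The multipliers are confined to $U=\{\mu\in\R^m_+:\|\mu\|\le U_0\}$. Write $z=(x,\mu)$, $Z=X_0\times U$, and
\begin{align}
G_i(z)=\begin{pmatrix}-c_i-B_i^\top\mu\\ B_ix-b_i\end{pmatrix},\qquad
M_i=\begin{pmatrix}0&-B_i^\top\\ B_i&0\end{pmatrix}. \nonumber
\end{align}
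Communication at time $k$ uses a weight matrix $A_k=(a_{ij,k})$, under the network assumption of \cite{LFX}.

\begin{assumption}[Network]\label{a1}
Each $A_k$ is doubly stochastic with positive diagonal, and the positive entries are bounded below by a positive constant. For some $Q$, the graphs of any $Q$ consecutive matrices have a strongly connected union.
\end{assumption}

Under this assumption, there are $C>0$ and $q\in(0,1)$ such that \cite{NOOT}
\begin{align}
\|A_kA_{k-1}\cdots A_l-J\|\le Cq^{k-l}\qquad\text{for all }k\ge l. \label{mix}
\end{align}
A {\em mixing matrix} is a doubly stochastic matrix with positive diagonal and a strongly connected graph. Any sequence formed from two mixing matrices satisfies Assumption \ref{a1} with $Q=1$.

\begin{assumption}[Nondegeneracy]\label{a2}
Slater's condition holds, $L$ has a unique saddle point $z^*=(x^*,\mu^*)$ over $X_0\times\R^m_+$, and $0<\|\mu^*\|<U_0$. Call a coordinate of $z$ {\em free} if it is a primal coordinate at which $x^*$ is not at a bound of the box, or a dual coordinate at which $\mu^*$ is positive. Every coordinate of $\sum_iG_i(z^*)$ that is not free is nonzero (strict complementarity).
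\end{assumption}

This assumption concerns the program and not the split. Let $F$ be the set of free coordinates, $\R^F$ the space of vectors supported on $F$, and $h_i=G_i(z^*)$. Then $G_i(z)=h_i+M_i(z-z^*)$. After replacing $x_j$ by $-x_j$ wherever $x^*_j$ is an upper bound, the optimality conditions become
\begin{align}
\bar h_j=0\ \text{ for }j\in F,\qquad\quad \bar h_j<0\ \text{ and }\ z_j\ge z_j^*\text{ on }Z\ \text{ for }j\notin F. \label{kkt}
\end{align}
Let $M_F$ be $\bar M$ with the rows and columns outside $F$ set to zero. It is invertible on $\R^F$, since moving $z^*$ slightly along a null vector would give another saddle point. Being skew-symmetric, it has eigenvalues $\pm\ii\sigma$ there, with $\sigma>0$. These numbers $\sigma$ are the {\em frequencies} of the program. There is at least one, because $\mu^*\ne0$.

A program satisfying Assumption \ref{a2} is {\em fully active} if all coordinates are free. In that case $m=n$, the point $z^*$ is interior to $Z$, and the frequencies are the singular values of $\bar B$. For $m=n$, the fully active programs form a nonempty open set.

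\section{Main Results}

\subsection{Distributed Algorithm and Lower Bounds}

In DPPD, agent $i$ forms $\hat z_{i,k}=(\hat x_{i,k},\hat\mu_{i,k})=\sum_ja_{ij,k}z_{j,k}$ and then computes
\begin{align}
x_{i,k+1}&=\mathop{\arg\min}_{x\in X_0}\Big(L_i(x,\hat\mu_{i,k})+\frac{\|x-\hat x_{i,k}\|^2}{2\alpha_k}\Big),\nonumber\\
\mu_{i,k+1}&=\mathop{\arg\max}_{\mu\in U}\Big(L_i(x_{i,k+1},\mu)-\frac{\|\mu-\hat\mu_{i,k}\|^2}{2\alpha_k}\Big).\nonumber
\end{align}
We treat it as a member of the family
\begin{align}
z_{i,k+1}=P_Z\Big[\hat z_{i,k}+\alpha_kG_i\big(\Theta z_{i,k+1}+(I-\Theta)\hat z_{i,k}\big)+\varepsilon_{i,k}\Big],\qquad\|\varepsilon_{i,k}\|\le C_0\alpha_k^3, \label{alg}
\end{align}
where $\Theta\in\{0,\operatorname{diag}(I_n,0),I\}$, the initial states lie in $Z$, and $C_0$ depends only on the data. With $\varepsilon_{i,k}=0$, the three values of $\Theta$ give the explicit primal-dual method, DPPD, and the joint proximal step, respectively. The extragradient step
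\[
z'=P_Z[\hat z_{i,k}+\alpha_kG_i(\hat z_{i,k})],\qquad z_{i,k+1}=P_Z[\hat z_{i,k}+\alpha_kG_i(z')]
\]
has the form (\ref{alg}) with $\Theta=I$, because $z_{i,k+1}-z'=O(\alpha_k^2)$. The error of the iterates is
\[
E_k:=\max_i\|z_{i,k}-z^*\|.
\]

Fix mixing matrices $A\ne A'$. The {\em square wave of frequency $\omega$} is the rule
\begin{align}
A_k=A\ \text{ if }\lfloor\omega t_k/\pi\rfloor\text{ is even},\qquad A_k=A'\ \text{ otherwise}. \label{wave}
\end{align}
The first result shows that such a wave pushes the iterates away from $z^*$ when $\omega$ is close to a frequency of the program.

\begin{lemma}\label{l1}
Let a program satisfy Assumption \ref{a2} and have a frequency $\sigma$. For almost every split there is $\gamma>0$, independent of the stepsizes and the initial state, with the following property. Suppose that (\ref{wave}) is used for $k_1\le k<k_2$, where $\sigma/2\le\omega\le2\sigma$ and $|\omega-\sigma|(t_{k_2}-t_{k_1})\le1$. Then the iterates of (\ref{alg}) satisfy
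\begin{align}
\max\{\alpha_{k_1},E_{k_1},\ldots,E_{k_2}\}\ \ge\ \gamma\min\Big\{1,\sum_{k=k_1}^{k_2-1}\alpha_k^2\Big\}. \label{res}
\end{align}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

This leads to the lower bounds.

\begin{theorem}\label{t1}
Let $A\ne A'$ be mixing matrices, and consider (\ref{alg}) with stepsizes (\ref{step}) on programs satisfying Assumption \ref{a2}.
\begin{enumerate}
\item If $\sum\alpha_k^3=\infty$, there is a sequence $A_k\in\{A,A'\}$, depending only on the stepsizes, such that for every program, almost every split and every initial state, $\limsup_kE_k>0$ and no agent's $x_{i,k}$ converges to $x^*$.
\item If $\sum\alpha_k^2=\infty$, the same conclusion holds under the square wave of frequency $\sigma$, for every program having $\sigma$ as a frequency.
\item For each $p\in(1/3,1/2]$ there is a sequence $A_k\in\{A,A'\}$ such that, for $\alpha_k=\lambda(k+1)^{-p}$ with any $\lambda>0$, every program, almost every split and every initial state,
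\begin{align}
\limsup_{k\to\infty}\frac{E_k}{k^{(1-3p)/2}\sqrt{\log k}}>0. \label{low}
\end{align}
\item If $\sum\alpha_k^2<\infty$ and $A_k\equiv A$, then for every program, every split and all large $k_0$, there is a nonempty relatively open set of states at time $k_0$ from which $\liminf_kE_k>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
Parts 1) and 2) meet all hypotheses of \cite[Theorem 1]{LFX} and contradict its assertion on the iterates. Part 2) includes the stepsize $1/\sqrt k$. The two matrices may be symmetric, share the same graph, and be arbitrarily close. In contrast with the one-agent examples in \cite{HXY,BGP,Nan26}, the failure occurs even when all agents start at $z^*$, and it persists under extragradient or joint proximal steps. Part 4) is essentially the known cycling phenomenon, and is included to complete Corollary \ref{c1}.
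\end{remark}

\begin{remark}
The cube arises as follows. The agents disagree by an amount of order $\alpha_k$, in a pattern set by the current weights. This moves their average by order $\alpha_k^2$ per step, and switching at resonance makes the moves add up. A displacement of order one takes about $\alpha^{-2}$ steps, during which $t_k$ grows by $1/\alpha$. One such window therefore affects a band of frequencies of width about $\alpha$, and all windows together cover a total width of about $\sum\alpha_k^3$. Sweeping the bands over all frequencies is the classical way of building everywhere divergent power series, as in Dvoretzky and Erd\H{o}s \cite{DE}.
\end{remark}

\subsection{Matching Upper Bounds}

We now show that parts 1) and 3) are sharp. Let the program be fully active, with smallest frequency $\sigma_{\min}$. Call a split {\em heterogeneous} if, for some $\eta>0$,
\begin{align}
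\frac1N\sum_{i=1}^N(B_i-\bar B)(B_i-\bar B)^\top\succeq\eta\,\bar B\bar B^\top, \label{het}
\end{align}
and put $\kappa=\eta\sigma_{\min}^2$. Almost every split is heterogeneous, since it suffices that $B_1-\bar B$ be invertible.

\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold with $a_{ii,k}\ge1/2$, and let the stepsizes satisfy (\ref{step}), $\sum\alpha_k^2=\infty$ and $\sum\alpha_k^3<\infty$. There is a null set $\mathcal N\subset(0,\infty)$, depending only on the weights and stepsizes, with the following property. For every fully active program with no frequency in $\mathcal N$ and every heterogeneous split, algorithm (\ref{alg}) with $\Theta\ne0$ gives $E_k\to0$ from every starting time and state.

If, in addition, $\alpha_k=\lambda(k+1)^{-1/2}$ and $\kappa\lambda^2>1$, then
\begin{align}
E_k=O\big(k^{-1/4}(\log k)^{1/2+\epsilon}\big)\qquad\text{for every }\epsilon>0. \label{up}
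\end{align}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{corollary}\label{c1}
Fix $N\ge2$, $m=n$ and stepsizes (\ref{step}). For DPPD, and for its joint proximal and extragradient variants, the following are equivalent.
\begin{enumerate}
\item On each network satisfying Assumption \ref{a1} with $a_{ii,k}\ge1/2$, for almost all local data whose program is fully active, $E_k\to0$ from every starting time and state.
\item $\sum\alpha_k^2=\infty$ and $\sum\alpha_k^3<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The invertible matrices with a singular value in $\mathcal N$ meet every ray from the origin in a null set, so they form a null set. Hence Theorem \ref{t2} shows that 2) implies 1). For the converse, apply parts 1) and 4) of Theorem \ref{t1} with $A=(I+J)/2$ and $A'=J$, and use Fubini's theorem.
\end{proof}

\begin{remark}
By part 2) of Theorem \ref{t1}, the set $\mathcal N$ cannot be omitted. It can, however, be avoided by one shared random number. Multiplying the stepsizes by $\lambda$ has the same effect on (\ref{alg}) as multiplying the data, and hence the frequencies, by $\lambda$. So if $\lambda>0$ is drawn from a density, independently of the network, the convergence in Theorem \ref{t2} holds almost surely for {\em every} fully active program with a heterogeneous split.
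\end{remark}

\section{An Example}

Take $N=2$, $X_0=[-1,1]$, $U=[0,2]$ and a parameter $\sigma>0$, with
\[
c_1=c_2=-\sigma,\qquad B_1=2\sigma,\quad B_2=0,\qquad b_1=b_2=0.
\]
The problem is to maximize $x$ subject to $x\le0$. It is fully active, with $z^*=(0,1)$ and frequency $\sigma$, and (\ref{het}) holds with $\eta=1$. Let
\[
A=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},\qquad A'=\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix}.
\]
Here $h_1=-h_2=(-\sigma,0)$. In the notation of Appendix A, $\Phi(A)-\Phi(A')=(0,-\sigma^2)$ and $\ell=(1,-\ii)/\sqrt2$. Thus condition (\ref{gen}) holds, and this split is not among the exceptions in Lemma \ref{l1}.

With $\alpha_k=(k+1)^{-1/3}$, one sequence of these two matrices makes DPPD fail for all $\sigma>0$ and all initial states. With $\alpha_k=(k+1)^{-1/2}$, DPPD converges on every such sequence for almost every $\sigma$, and (\ref{up}) holds for almost every $\sigma>1$. Even then, each particular $\sigma$ is defeated by (\ref{wave}) with $\omega=\sigma$, which switches only $O(\sqrt k)$ times in the first $k$ iterations.

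\section{Conclusion}

Time-varying weights can resonate with the primal-dual oscillation of a linear program. As a result, DPPD and its usual variants need cube-summable stepsizes even for generic data. For fully active programs and self-weights at least $1/2$, this requirement together with $\sum\alpha_k^2=\infty$ is exactly what DPPD needs for almost all data. The lower bounds concern the iterates of (\ref{alg}), and do not address averaged outputs or methods with tracking variables. The upper bounds do not cover slack constraints, solutions on the boundary of $X_0$, or smaller self-weights, and these cases are left open.

\section*{Appendix}

Throughout, $e_k=col(z_{1,k}-z^*,\ldots,z_{N,k}-z^*)$, $h=col(h_1,\ldots,h_N)$ and $M=\operatorname{diag}(M_1,\ldots,M_N)$, and $\Theta$ acts blockwise. Since $\hat z_{i,k}\in Z$ and $Z$ is compact,
\begin{align}
e_{k+1}-A_ke_k=O(\alpha_k). \label{inc}
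\end{align}

\subsection{Proof of Lemma \ref{l1}}

In this proof, all constants depend only on the problem data, $A$, $A'$ and $C_0$. Let $\Pi$ act on each block by keeping the free coordinates and taking the positive part of the others. Let $H$ be the space of stacked vectors $d$ with $\one^\top d^j=0$ for all $j\in F$. We first describe the disagreement pattern produced by a fixed matrix.

\begin{lemma}\label{l2}
For each mixing matrix $A$ there is a unique $Y=Y(A)\in H$ with $Y=\Pi(AY+h)$, and $Y^j$ depends only on $A$ and $h^j$. There is $c_0>0$ such that, for all $\alpha>0$ and $d\in H$, the vector $d^+=\Pi\big(A(\alpha Y+d)+\alpha h\big)-\alpha Y$ lies in $H$ and satisfies
\begin{align}
\|d^+\|^2\le\|d\|^2-c_0\min\{\|d\|^2,\alpha\|d\|\}. \label{con}
\end{align}
\end{lemma}

\begin{proof}
The coordinates decouple, and some $j$ has $\|d^j\|\ge\|d\|/\sqrt{n+m}$. It therefore suffices to treat one coordinate $j$, whose superscript we drop. The matrix $A^\top A$ is irreducible, doubly stochastic and positive semidefinite, so $q_A:=\|A-J\|<1$.

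For $j\in F$, we have $h\perp\one$ and $Y=R_Ah$, where $R_A$ is the inverse of $I-A$ on $\one^\perp$. Then $d^+=Ad$, and (\ref{con}) follows from $q_A<1$.

For $j\notin F$, the mean $\bar h$ is negative by (\ref{kkt}). Choose $y\ge0$ with $(I-A)y=h-\bar h\one$. The order-preserving map $y\mapsto[Ay+h]_+$ sends this vector to $[y+\bar h\one]_+\le y$, so its iterates decrease to a fixed point $Y$. Put $\nu=Y-AY-h$. Then $\nu\ge0$, $\nu^\top Y=0$ and $\one^\top\nu=-N\bar h>0$. Fix $i$ with $\nu_i>0$, so that $Y_i=0$.

The vector $\alpha Y+d^+$ is the projection of $\alpha Y-\alpha\nu+Ad$ onto $\R^N_+$. Testing the projection inequality at $\alpha Y$ gives
\[
\langle Ad-d^+,d^+\rangle\ge\alpha\langle\nu,d^+\rangle\ge\alpha\nu_i|d_i^+|.
\]
Consequently,
\[
\|d\|^2-\|d^+\|^2\ge(1-q_A^2)\|d-Jd\|^2+\|Ad-d^+\|^2+2\alpha\nu_i|d_i^+|.
\]
On the other hand, $|\bar d|\le\|d-Jd\|+\|Ad-d^+\|+|d_i^+|$. One of these three quantities is therefore at least a fixed multiple of $\|d\|$, which proves (\ref{con}). Uniqueness follows from (\ref{con}) with $\alpha=1$.
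\end{proof}

{\em Step 1: Local estimates.} In this step, $A_k\in\{A,A'\}$ is arbitrary. Suppose that
\begin{align}
\max\{\alpha_{k_1},E_{k_1},\ldots,E_{k_2}\}\le\rho\le\rho_0, \label{loc}
\end{align}
where $\rho_0\le1$ is a sufficiently small constant. All sums run over $k_1\le k<k_2$, and $S=\sum\alpha_k^2$. We may set $A_{k_2}=A_{k_2-1}$, which does not affect the iterates up to time $k_2$. By (\ref{kkt}) and $\|\mu^*\|<U_0$, one has $P_Z(z^*+y)=z^*+\Pi y$ for small $y$. Hence
\begin{align}
e_{k+1}=\Pi\Big[A_ke_k+\alpha_kh+\alpha_kM\big(\Theta e_{k+1}+(I-\Theta)A_ke_k\big)+O(\alpha_k^3)\Big]. \label{rec}
\end{align}
Let $[\cdot]_F$ denote the projection onto $\R^F$. Put $s_k=[\bar e_k]_F$, and define $d_k\in H$ by
\[
e_k=\one\otimes s_k+\alpha_kY(A_k)+d_k.
\]
Then $D_k:=\|d_k\|=O(\rho)$. The last two terms in (\ref{rec}) are $O(\rho\alpha_k)$. The map $\Pi$ is nonexpansive and commutes with translation by $\one\otimes s_k$. Therefore
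\begin{align}
e_{k+1}=\one\otimes s_k+\alpha_kY(A_k)+d_k^++O(\rho\alpha_k), \label{next}
\end{align}
with $d_k^+$ as in Lemma \ref{l2}. It follows that $s_{k+1}-s_k=O(\rho\alpha_k)$ and
\[
d_{k+1}=d_k^++O(\rho\alpha_k+\vartheta_k),\qquad
\vartheta_k:=\alpha_k-\alpha_{k+1}+\alpha_k1_{\{A_{k+1}\ne A_k\}}.
\]
Squaring, and using (\ref{con}), $D_k=O(\rho)$ and $\vartheta_k\le2\rho$, we get
\[
D_{k+1}^2\le D_k^2-c_0\min\{D_k^2,\alpha_kD_k\}+C\rho\alpha_kD_k+C\rho(\alpha_k^2+\vartheta_k).
\]
Now $\min\{D^2,\alpha D\}\ge\sqrt\rho\,\alpha D-\rho\alpha^2$. If $C\sqrt{\rho_0}\le c_0/2$, summation gives
\begin{align}
D_{k_2}^2+\frac{c_0\sqrt\rho}{2}\sum\alpha_kD_k\le D_{k_1}^2+C\rho\Big(S+\sum\vartheta_k\Big). \label{fast}
\end{align}

Next, average the free coordinates of (\ref{rec}), and substitute (\ref{next}) for $e_{k+1}$ on the right. Since $(I+\alpha_kM_F)s_k=e^{\alpha_kM_F}s_k+O(\rho\alpha_k^2)$, this yields
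\begin{align}
s_{k+1}=e^{\alpha_kM_F}s_k+\alpha_k^2\Phi(A_k)+O(\alpha_kD_k+\rho\alpha_k^2), \label{slow}
\end{align}
where
\[
\Phi(A):=\Big[\avg\Big(M\big(\Theta Y(A)+(I-\Theta)AY(A)\big)\Big)\Big]_F.
\]

{\em Step 2: Generic splits.} Let $\ell=(\ell_x,\ell_\mu)$ be a unit eigenvector of $M_F$ for $\ii\sigma$. It is supported on $F$ and depends only on the program. By the block form of $M_F$, both $\ell_x$ and $\ell_\mu$ are nonzero. Put $\varphi(A)=\ell^H\Phi(A)$. We claim that almost every split satisfies
\begin{align}
\varphi(A)\ne\varphi(A'). \label{gen}
\end{align}
Choose a free primal coordinate $j$. Since $A\ne A'$, there is $y\perp\one$ with $y':=(R_A-R_{A'})y\ne0$. Subtracting $\tau y_i$ from the $j$-th entry of each $c_i$ preserves the program, adds $\tau y$ to $h^j$, and changes nothing else in $h$ or $M$. Because $Y^j(A)=R_Ah^j$ and $AY^j(A)=Y^j(A)-h^j$, it changes $\varphi(A)-\varphi(A')$ by
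\[
\frac{\tau}{N}\sum_{i=1}^Ny_i'\,(\ell_\mu^HB_i)_j.
\]
The sum is a nonconstant affine function of the split, since $0\ne y'\perp\one$ and $\ell_\mu\ne0$. It is thus nonzero for almost every choice of the $B_i$, and then at most one $\tau$ violates (\ref{gen}). The set of violating splits is semialgebraic, hence measurable, so the claim follows from Fubini's theorem.

{\em Step 3: Resonance.} Assume (\ref{gen}) and the hypotheses of the lemma, and let $\rho$ be the left side of (\ref{res}). We may suppose that $\rho\le\rho_0$. Put
\[
\chi_k=\lfloor\omega t_{k+1}/\pi\rfloor-\lfloor\omega t_k/\pi\rfloor\ \ge\ 1_{\{A_{k+1}\ne A_k\}}.
\]
The partial sums of $\chi_k-\omega\alpha_k/\pi$ lie in $[-1,1]$, and $\alpha_k$ is monotone. Summation by parts thus gives $\sum\alpha_k\chi_k\le C(S+\rho)$. Hence $\sum\vartheta_k\le C(S+\rho)$, and (\ref{fast}) implies $\sum\alpha_kD_k\le C(\rho+\sqrt\rho\,S)$.

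Multiply (\ref{slow}) by $e^{-\ii\sigma t_{k+1}}\ell^H$ and sum. As $\ell^HM_F=\ii\sigma\ell^H$, the terms in $s_k$ telescope, and we obtain
\begin{align}
|\Sigma|\le C(\rho+\sqrt\rho\,S),\qquad\text{where }\ \Sigma:=\sum\alpha_k^2e^{-\ii\sigma t_{k+1}}\varphi(A_k). \label{sig}
\end{align}

To bound $|\Sigma|$ from below, let $\psi(t)=e^{-\ii\omega t}\varphi(A)$ when $\lfloor\omega t/\pi\rfloor$ is even, and $\psi(t)=e^{-\ii\omega t}\varphi(A')$ otherwise. This function has period $2\pi/\omega$ and mean
\[
\psi_0=\frac{\varphi(A)-\varphi(A')}{\ii\pi}\ne0.
\]
With $\xi_k=\alpha_ke^{\ii(\omega-\sigma)t_k}$, the $k$-th term of $\Sigma$ equals
\[
\xi_k\int_{t_k}^{t_{k+1}}\psi(t)\,dt+O(\alpha_k^3+\alpha_k^2\chi_k).
\]
The phase of $\xi_k$ changes by at most $1$ over the window. So the total variation of $\xi_k$ is at most $2\alpha_{k_1}$, and $|\sum\xi_k\alpha_k|\ge S\cos1\ge S/2$. Since $\psi-\psi_0$ has a bounded primitive, summation by parts gives
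\[
\Sigma=\psi_0\sum\xi_k\alpha_k+O(\rho+\rho S).
\]
Together with (\ref{sig}), this shows that $|\psi_0|S\le C(\rho+\sqrt\rho\,S)$. Thus either $\sqrt\rho\ge|\psi_0|/(2C)$ or $\rho\ge|\psi_0|S/(2C)$, which proves (\ref{res}). \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

We divide the iterations into windows $K_l\le k<K_{l+1}$. Let $T_l$ and $S_l$ be the sums of $\alpha_k$ and $\alpha_k^2$ over window $l$. Suppose that
\begin{align}
T_l\to\infty,\qquad\sum_l1/T_l=\infty. \label{cov}
\end{align}
For $r=1,2,\ldots$ in turn, take the next unused indices $l$, and lay closed intervals of lengths $2/T_l$ end to end from $0$ until they cover $(0,r]$. Let $\omega_l$ be the midpoint of interval $l$, and use the square wave of frequency $\omega_l$ in window $l$. Every $\sigma>0$ lies in infinitely many intervals. For all large such $l$, one has $|\omega_l-\sigma|T_l\le1$ and $\omega_l\in[\sigma/2,2\sigma]$, so Lemma \ref{l1} applies.

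{\em Parts 1) and 2).} In both cases $\sum\alpha_k^2=\infty$. Choose $K_0$ with $\alpha_{K_0}\le1$, and end each window as soon as $S_l\ge1$. Then $S_l\le2$ and
\[
\frac1{\alpha_{K_l}}\le T_l\le\frac2{\alpha_{K_{l+1}}},\qquad
\sum_{k=K_{l+1}}^{K_{l+2}-1}\alpha_k^3\le2\alpha_{K_{l+1}}\le\frac4{T_l}.
\]
If $\sum\alpha_k^3=\infty$, then (\ref{cov}) holds, and we use the network just constructed. In part 2), Lemma \ref{l1} applies to every window with $\omega=\sigma$. In either case $\limsup E_k\ge\gamma$, because $\alpha_k\to0$.

It remains to show that $x_{i,k}\to x^*$ for one agent would force $E_k\to0$. By (\ref{mix}) and (\ref{inc}), $z_{i,k}-\bar z_k\to0$ for all $i$, so all primal iterates would tend to $x^*$.

Consider a dual coordinate $j\notin F$. The map $P_U$ takes the positive part and then multiplies by a factor at most one. Hence, for any $\epsilon>0$ and all large $k$ with $(\bar z_k)_j\ge\epsilon$,
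\[
(\bar z_{k+1})_j\le(\bar z_k)_j+\alpha_k\big(\bar h_j+o(1)\big).
\]
Since $\bar h_j<0$, $t_k\to\infty$ and the increments vanish, it follows that $(\bar z_k)_j\to0$.

For a free primal coordinate $j$, the projection is eventually inactive, so
\[
(\bar z_{k+1}-\bar z_k)_j=\alpha_k\big((\bar M\bar e_k)_j+o(1)\big).
\]
Sum this over a stretch in which $t_k$ grows by $\epsilon+o(1)$. The left side tends to zero, while $\bar e_k$ moves by $O(\epsilon)$. Thus $\limsup|(\bar M\bar e_k)_j|=O(\epsilon)$ for every $\epsilon>0$. The dual coordinates of $\bar M\bar e_k$ also vanish in the limit, as they equal $\bar B(\bar x_k-x^*)$. So the coordinates of $\bar e_k$ outside $F$ tend to zero, and $M_F\bar e_k\to0$. Invertibility of $M_F$ on $\R^F$ gives $E_k\to0$, as required.

{\em Part 3).} First let $\lambda=1$. Set $K_0=2$ and $K_{l+1}=K_l+\lceil K_l^{(1+p)/2}\sqrt{\log K_l}\,\rceil$. Then $K_{l+1}/K_l\to1$ and
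\[
S_l\sim K_l^{(1-3p)/2}\sqrt{\log K_l},\qquad
T_l\sim K_l^{(1-p)/2}\sqrt{\log K_l},\qquad
\frac1{T_l}\sim\frac{K_{l+1}-K_l}{K_l\log K_l}.
\]
Since $\sum1/(k\log k)=\infty$, condition (\ref{cov}) holds. As $S_l\to0$ and $\alpha_{K_l}=o(S_l)$, Lemma \ref{l1} gives (\ref{low}).

For another $\lambda$, the same matrices form a square wave of frequency $\omega_l/\lambda$ on a window of length $\lambda T_l$. The number $\lambda\sigma$ also lies in infinitely many intervals, so the argument is unchanged.

{\em Part 4).} Use Step 1 of Appendix A, which holds for every split, with $k_1=k_0$ and $\rho=\rho_0$. Choose $s\in\R^F$ with $\|s\|=\rho/4$, and start every agent within $\epsilon$ of $z^*+s$. Then $D_{k_0}=O(\epsilon+\alpha_{k_0})$ and $\sum\vartheta_k\le\alpha_{k_0}$.

Suppose that (\ref{loc}) holds up to time $k_2$. By (\ref{fast}), the quantities $S$, $D_{k_2}$ and $\sum\alpha_kD_k$ are as small as desired, uniformly in $k_2$, when $\epsilon$ is small and $k_0$ is large. The matrices $e^{\alpha_kM_F}$ are orthogonal, so (\ref{slow}) gives $\rho/8\le\|s_{k_2}\|\le3\rho/8$. Hence $\rho/8\le E_{k_2}\le\rho/2$. By (\ref{inc}), $E_{k_2+1}\le\rho$, so (\ref{loc}) holds one step further. Induction gives $E_k\ge\rho/8$ for all $k\ge k_0$. \hfill$\square$

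\subsection{Proof of Theorem \ref{t2}}

Constants may now also depend on the network, the stepsizes and the starting time. With $q$ from (\ref{mix}), let $\beta_k=q^k+\sum_{l=0}^kq^{k-l}\alpha_l$. Then $\alpha_k\le\beta_k$ and $\beta_{k+1}\le2\beta_k$. Since $\sum_{k\ge r}(\alpha_{k-r}-\alpha_k)\le r\alpha_0$, we also have
\begin{align}
\beta_k\le\frac{\alpha_k}{1-q}+(\text{a summable sequence}),\qquad\text{and hence }\ \sum\beta_k^3<\infty. \label{beta}
\end{align}

{\em Step 1: The exceptional frequencies.} Define $N\times N$ matrices by $W_0=0$ and $W_{k+1}=(A_{k+1}-J)(W_k+\alpha_kI)$. By (\ref{mix}), $W_k=O(\beta_k)$. Apply (\ref{carl}) to $g_k=\alpha_k$ and to each entry of $W_k$. This gives a null set $\mathcal N$ outside which the series
\begin{align}
\sum_k\alpha_k^2e^{\pm\ii\sigma t_{k+1}},\qquad\sum_k\alpha_kW_ke^{\pm\ii\sigma t_{k+1}} \label{ser}
\end{align}
converge.

When $\alpha_k=\lambda(k+1)^{-1/2}$, we have $\beta_k=O(k^{-1/2})$. Put $\delta_k=k^{-1/4}(\log k)^{1/2+\epsilon}$ for $k\ge2$. Then $\sum\beta_k^3/\delta_k^2<\infty$, so (\ref{carl}) also applies to the same sequences divided by $\delta_k$. Add the resulting null sets to $\mathcal N$, for all rational $\epsilon>0$. Since $\delta_k$ eventually decreases to zero, summation by parts shows that the tails of (\ref{ser}) are $O(\delta_k)$ for $\sigma\notin\mathcal N$.

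{\em Step 2: Removing the forcing.} Put $s_k=\bar e_k$ and $w_k=(A_k-J)e_k$, so that $A_ke_k=\one\otimes s_k+w_k$. With $\Delta_k=e_{k+1}-A_ke_k$,
\begin{align}
s_{k+1}=s_k+\bar\Delta_k,\qquad w_{k+1}=(A_{k+1}-J)(w_k+\Delta_k). \label{sw}
\end{align}
Thus $w_k=O(\beta_k)$ by (\ref{mix}) and (\ref{inc}).

Let $n_{i,k}$ be the argument of $P_Z$ in (\ref{alg}) minus $z_{i,k+1}$. It is $O(\alpha_k)$ and is normal to $Z$ at $z_{i,k+1}$. Since $Z$ contains a ball of some radius $\varrho>0$ around $z^*$,
\begin{align}
\langle n_{i,k},z_{i,k+1}-z^*\rangle\ge\varrho\|n_{i,k}\|. \label{nor}
\end{align}
Equation (\ref{alg}) reads $\Delta_k=\alpha_k(h+MA_ke_k+M\Theta\Delta_k)-n_k+O(\alpha_k^3)$. Substituting it into itself once gives
\begin{align}
\Delta_k=\alpha_k(I+\alpha_kM\Theta)\big(h+M(\one\otimes s_k)\big)+\alpha_kMw_k-n_k+O(\zeta_k), \label{del}
\end{align}
where $\zeta_k:=\beta_k^3+\beta_k\|n_k\|$.

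Define
\[
f_k=\alpha_k\avg(MW_kh)+\alpha_k^2\avg(M\Theta h),\qquad
p_k=-\sum_{l\ge k}e^{(t_k-t_{l+1})\bar M}f_l.
\]
The matrix $\bar M$ is unitarily diagonalizable, with eigenvalues $\pm\ii\sigma$ and $\sigma\notin\mathcal N$. By (\ref{ser}), the series for $p_k$ converges and $p_k\to0$. By construction, $p_{k+1}=e^{\alpha_k\bar M}p_k+f_k$.

Let $w'_0=0$ and $w'_{k+1}=(A_{k+1}-J)\big(w'_k+\alpha_kM(\one\otimes p_k)\big)$. Then
\[
w'_k=O(\pi_k),\qquad\pi_k:=\sum_{l=0}^kq^{k-l}\alpha_l\|p_l\|=O(\beta_k).
\]
Set $r_k=s_k-p_k$ and $y_k=w_k-W_kh-w'_k$. The sequence $r_k$ is bounded, $y_k=O(\beta_k)$, and $\bar y_k=0$. Write
\[
\tilde Mr=col\big((M_1-\bar M)r,\ldots,(M_N-\bar M)r\big),\qquad\bar K=\frac1N\sum_iM_i\Theta M_i.
\]
Since $\bar h=0$, equations (\ref{sw}) and (\ref{del}) give
\begin{align}
r_{k+1}&=r_k+\alpha_k\bar Mr_k+\alpha_k\avg(My_k)+\alpha_k^2\bar Kr_k-\bar n_k+O(\alpha_k\pi_k+\zeta_k), \label{rr}\\
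y_{k+1}&=A_{k+1}\big[y_k+\alpha_k\tilde Mr_k+O(\beta_k^2+\|n_k\|)\big]. \label{yy}
\end{align}

{\em Step 3: A Lyapunov function.} The bilinear correction below comes from the conserved energy of alternating gradient descent-ascent \cite{BGP}. The use of (\ref{nor}) to absorb projection errors follows \cite{Nan25}.

By (\ref{inc}), $z_{i,k+1}-z^*=r_k+o(1)$. Hence (\ref{nor}) gives $2\langle r_k,\bar n_k\rangle\ge\varrho\|n_k\|/N$ for large $k$. Also $\langle r_k,\bar Mr_k\rangle=0$ and $\langle r_k,\avg(My_k)\rangle=-\langle\tilde Mr_k,y_k\rangle/N$, by skew-symmetry and $\bar y_k=0$. Squaring (\ref{rr}) therefore yields
\begin{align}
\|r_{k+1}\|^2-\|r_k\|^2\le{}&-\frac{2\alpha_k}{N}\langle\tilde Mr_k,y_k\rangle+\alpha_k^2\big(\|\bar Mr_k\|^2+2\langle r_k,\bar Kr_k\rangle\big)\nonumber\\
&-\frac{\varrho}{N}\|n_k\|+O(\alpha_k\pi_k\|r_k\|+\zeta_k). \label{v1}
\end{align}
Write $r_k=(u_k,v_k)$ for the primal and dual parts. Then $\|\bar Mr_k\|^2=\|\bar Bu_k\|^2+\|\bar B^\top v_k\|^2$. Since $\Theta\succeq\operatorname{diag}(I_n,0)$, condition (\ref{het}) gives
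\begin{align}
\langle r_k,\bar Kr_k\rangle\le-\frac1N\sum_i\|B_i^\top v_k\|^2\le-(1+\eta)\|\bar B^\top v_k\|^2. \label{v2}
\end{align}

Because the self-weights are at least $1/2$, the matrix $2A_{k+1}-I$ is doubly stochastic and has norm one. Equivalently, $\|A_{k+1}y\|^2\le\langle A_{k+1}y,y\rangle$ for all $y$. Applying this to (\ref{yy}), and using $2\langle y_{k+1},y_k\rangle\le\|y_{k+1}\|^2+\|y_k\|^2$, we get
\begin{align}
\|y_{k+1}\|^2-\|y_k\|^2\le2\alpha_k\langle\tilde Mr_k,y_{k+1}\rangle+O(\zeta_k). \label{v3}
\end{align}

Consider the bounded sequence $\Gamma_k=\frac2N\langle\tilde Mr_k,y_k\rangle+(1+\eta)\langle v_k,\bar Bu_k\rangle$. By (\ref{rr}), $r_{k+1}-r_k=\alpha_k\bar Mr_k+O(\beta_k^2+\|n_k\|)$, so
\begin{align}
\alpha_k(\Gamma_{k+1}-\Gamma_k)=\frac{2\alpha_k}N\langle\tilde Mr_k,y_{k+1}-y_k\rangle
+(1+\eta)\alpha_k^2\big(\|\bar Bu_k\|^2-\|\bar B^\top v_k\|^2\big)+O(\zeta_k). \label{v4}
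\end{align}
Define $V_k=\|r_k\|^2+\|y_k\|^2/N-\alpha_k\Gamma_k$, and combine (\ref{v1})--(\ref{v4}). The terms containing $\tilde M$ cancel. The quadratic terms add up to at most $-\eta\alpha_k^2\|\bar Mr_k\|^2\le-\kappa\alpha_k^2\|r_k\|^2$. For large $k$, the term $-\varrho\|n_k\|/N$ absorbs the errors of order $\beta_k\|n_k\|$. Hence
\[
V_{k+1}\le V_k-\kappa\alpha_k^2\|r_k\|^2+C\big(\alpha_k\pi_k\|r_k\|+\beta_k^3+\alpha_k-\alpha_{k+1}\big).
\]
By Young's inequality and $V_k=\|r_k\|^2+O(\beta_k)$, for all large $k$,
\begin{align}
V_{k+1}\le\Big(1-\frac{\kappa\alpha_k^2}{2}\Big)V_k+C\big(\pi_k^2+\beta_k^3+\alpha_k-\alpha_{k+1}\big). \label{fin}
\end{align}

{\em Step 4: Convergence and rate.} Fix $\tau>0$. Since $p_k\to0$, we have $\pi_k\le\tau\beta_k+C_\tau q^k$. By (\ref{beta}), the last term of (\ref{fin}) is then at most $C\tau^2\alpha_k^2$ plus a summable sequence, with $C$ independent of $\tau$. As $\sum\alpha_k^2=\infty$, iterating (\ref{fin}) gives $\limsup V_k\le2C\tau^2/\kappa$. Letting $\tau\to0$ shows that $r_k\to0$. Thus
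\[
E_{k+1}\le\|r_k\|+\|p_k\|+O(\beta_k)\to0.
\]

Finally, let $\alpha_k=\lambda(k+1)^{-1/2}$. Step 1 gives $p_k=O(\delta_k)$, so $\pi_k^2=O(\delta_k^2/k)$. The other errors in (\ref{fin}) are $O(k^{-3/2})$, and therefore
\[
V_{k+1}\le\Big(1-\frac{\kappa\lambda^2}{2(k+1)}\Big)V_k+\frac{C\delta_k^2}{k}.
\]
If $\kappa\lambda^2>1$, iteration gives $V_k\le C\sum_{l=2}^k(l/k)^{\kappa\lambda^2/2}\delta_l^2/l=O(\delta_k^2)$. Hence $r_k=O(\delta_k)$, and (\ref{up}) follows. \hfill$\square$

\end{document}
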